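# Multi-Task Learning of a Shared Probit Hyperplane from Poly(log log T) Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning aims to learn a hyperplane shared by $T$ tasks, with $m$ examples each, at the rate $1/\sqrt{mT}$, although every task has its own offset. For probit classification this is the standard example of the incidental parameter problem, and existing bias corrections need $m$ to grow like a power of $T$. We study well-specified probit tasks in fixed dimension. They share a nonzero hyperplane, and each has its own bounded threshold and its own bounded input distribution, with a continuous component bounded below on a ball. We prove that the rate is attained when $(\log\log T)^{40}\le m\le T$, and that no method attains it uniformly when $m\le\frac1{30}\log\log T$. For $(\log\log T)^{40}\le m\le(\log T)^{1/8}$ we also find the exact asymptotic local minimax risk. It is strictly larger than the classical Cramér–Rao bound. It equals the bound of a model in which each task also has two unknown label-flipping rates, although no label is ever flipped.

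## 1 Introduction

Related tasks can share model parameters [Evgeniou and Pontil, 2004] or features [Argyriou *et al.*, 2008]. Li *et al.* [2015] combine the two: each predictor is a shared hyperplane plus an offset supported on a few shared features. They conclude from their generalization bound that the shared hyperplane is learned at the rate $1/\sqrt{mT}$. That bound also contains a term of order $1/\sqrt m$ for the offsets, and it does not show that errors in the offsets leave the hyperplane unharmed.

In classification these errors do cause harm. Joint maximum likelihood has a bias of order $1/m$ however many tasks there are [Neyman and Scott, 1948; Hahn and Newey, 2004]. Symmetry avoids the difficulty when all tasks have the same Gaussian inputs [Cai *et al.*, 2026]. When input distributions vary between tasks, existing methods either eliminate the offsets or correct the bias.

Methods in the first category use statistics whose mean does not depend on the offset [Andersen, 1970; Bonhomme, 2012]. Such statistics exist for logistic thresholds and for certain generalized logistic links [Davezies *et al.*, 2023]. With two examples per task, only the logistic link allows the rate $1/\sqrt T$ [Chamberlain, 2010].

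Methods in the second category apply to the probit link. First-order corrections need $m\gg T^{1/3}$ [Hahn and Newey, 2004], and corrections of higher fixed order need smaller powers of $T$ [Dhaene and Jochmans, 2015; Bonhomme *et al.*, 2024]. Closest to this paper, Dhaene and Weidner [2023] seek statistics whose mean is nearly zero for every offset, with probit as their running example. They conjecture the order of the bias and support the conjecture numerically. Beyhum *et al.* [2026] develop a related method for average effects.

Neither category tells us how small the tasks may be. Even a bias of order $e^{-cm}$ would require $m\gtrsim\log T$. In this paper we construct probit scores with bias $\exp(-\exp(m^{c}))$ and show that the necessary task size is $(\log\log T)^{\Theta(1)}$, under the assumptions of Section 2.1. We also determine exactly how much information is lost when the tasks are that small.

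## 2 Learning the shared hyperplane from small tasks

The main idea is that the difference of two probit labels has a special mean. Up to a common factor, it is the Laplace transform of a compactly supported function, evaluated at the offset. Products of differences correspond to convolutions, and a small sample supplies exponentially many products. We use them to cancel the bias repeatedly without using new examples.

### 2.1 The formulation

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Tasks $(a_t,P_t)$, $t=1,\dots,T$, are drawn independently from an unknown environment $\Lambda$. Task $t$ supplies $m$ independent examples with labels in $\{0,1\}$:

$$x_{ti}\sim P_t,\qquad \Pr(y_{ti}=1\mid x_{ti})=\Phi(\langle w_0,x_{ti}\rangle+a_t). \tag{1}$$

This is the predictor of Li *et al.* [2015] when the offset matrix has one nonzero row, belonging to the constant feature.

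**Definition 1.** *For $B\ge2$, the class $\mathcal M(B)$ consists of the pairs $(w_0,\Lambda)$ with $w_0\in\mathbb R^d$ and $1/B\le\|w_0\|\le B$, such that every task $(a,P)$ satisfies the following: $|a|\le B$; $P$ is supported in $\{\|x\|\le B\}$; and $P$ dominates $1/B$ times Lebesgue measure on some ball of radius $1/B$.*

The offset and the input distribution may be arbitrarily dependent. Throughout, $d$ and $B$ are fixed, $T$ is large, and $c,C>0$ are constants depending only on $d$ and $B$.

Put $v=\Phi(1-\Phi)$ and $u=(1,\Phi,\phi)^\top$. Evaluating these functions at $\langle w_0,x\rangle+a$, define

$$I(a,P)=E_P\frac{\phi^2xx^\top}{v}-E_P\frac{\phi xu^\top}{v}\Big(E_P\frac{uu^\top}{v}\Big)^{-1}E_P\frac{\phi ux^\top}{v},\qquad \mathcal I=E_\Lambda I(a,P). \tag{2}$$

The classical information $\mathcal I_0$ is given by the same formula with $u$ replaced by $\phi$.

The functions $1,\Phi,\phi,\phi x_1,\dots,\phi x_d$ are linearly independent on every ball. Indeed, a linear relation extends to $\mathbb R^d$ by analyticity, and limits along $\pm w_0$ remove the first two terms. By compactness, $E_Puu^\top/v$ and $\mathcal I$ have eigenvalues in $[c,C]$.

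### 2.2 A convex optimization problem

Set $k=\lceil\log\log T\rceil+1$, $q=k^{36}$ and $b=k^{38}$. Cut each task into $\lfloor m/b\rfloor$ blocks of $b$ examples. Call the last $C_0kq$ examples of a block *auxiliary* and the others *main*, where $C_0$ is a large integer depending on $d$ and $B$.

Fix a block, a candidate $w$ and an offset $a$. Let $p_i,\phi_i,v_i,u_i$ be the values of $\Phi,\phi,v,u$ at $\langle w,x_i\rangle+a$. Let $\Gamma$ minimize $\sum_i\|\phi_ix_i-\Gamma u_i\|^2/v_i$, with sums over the main examples, and define

$$c_i(a)=\frac{\phi_ix_i-\Gamma u_i}{v_i},\qquad \Psi_a=\sum_ic_i(a)y_i.$$

By the properties of least squares,

$$\sum_ic_i=\sum_ic_ip_i=\sum_ic_i\phi_i=0,\qquad \sum_i\|c_i\|^2\le Cb. \tag{3}$$

Thus $\Psi_a$ has mean zero, but it uses the unknown offset. We replace it by the unique solution $\psi_w$ of

$$\min_{\psi:\{0,1\}^b\to\mathbb R^d}\ \sup_{|a|\le B}E_{w,a}\|\psi-\Psi_a\|^4\qquad\text{s.t.}\quad\sup_{|a|\le B}\|E_{w,a}\psi\|\le T^{-2}. \tag{4}$$

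Here $E_{w,a}$ averages over the labels with the inputs fixed. Problem (4) is convex and has $d2^b=T^{o(1)}$ unknowns. Since $\psi=0$ is feasible, its value is always at most $Cb^2$.

**Theorem 1.** *Let $1/(2B)\le\|w\|\le2B$, and draw the inputs of a block from a distribution $P$ allowed by Definition 1. With probability at least $1-Ce^{-k}$, the value of problem (4) is at most $Cb^2/k^4$.*

### 2.3 A learning algorithm

**Algorithm 1** Learning the shared hyperplane

1. Fit each of $\lceil\sqrt T\rceil$ tasks separately by maximum likelihood over $\|w\|\le B$, $|a|\le B$. Let $\tilde w$ be the coordinatewise median of the fitted hyperplanes. Let $\hat{\mathcal I}$ be the average of the empirical versions of $I(a,P)$ at the fitted values.
2. Set $w=\tilde w$. Let $\mathcal B$ be the ball of radius $\sqrt{k/m}$ about $\tilde w$.
3. For $j=J,J-1,\dots,0$, where $J=\lfloor\frac34\log_kT\rfloor$, take $T_j=\lfloor(1-2/k)k^{-j}T\rfloor$ unused tasks. Let $\bar g$ be the average of $\psi_w/b$ over their blocks. Replace $w$ by the projection of $w+\hat{\mathcal I}^{-1}\bar g$ onto $\mathcal B$.
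4. Output $\hat w=w$.

Singular matrices, if they occur, are pseudo-inverted.

## 3 Theoretical Analysis

**Theorem 2.** *Let $T\to\infty$ with $(\log\log T)^{40}\le m\le T$. Uniformly over $\mathcal M(B)$, Algorithm 1 satisfies*

$$mT\,E\|\hat w-w_0\|^2\le\operatorname{tr}\mathcal I^{-1}+o(1),\qquad \sqrt{mT}\,\mathcal I^{1/2}(\hat w-w_0)\Rightarrow N(0,I_d).$$

The lower bounds hold in a shrinking neighborhood of a fixed environment.

**Definition 2.** *For $(w_0,\Lambda)\in\mathcal M(B)$, the local minimax risk is*

$$\mathcal R_T=\inf_{\hat w}\ \sup_{(w',\Lambda')}\ mT\,E_{w',\Lambda'}\|\hat w-w'\|^2,$$

*where the supremum is over pairs in $\mathcal M(2B)$ with $\|w'-w_0\|+\|\Lambda'-\Lambda\|_{TV}\le T^{-1/20}$.*

**Theorem 3.** *Fix $(w_0,\Lambda)\in\mathcal M(B)$ and let $T\to\infty$.*

*(i) If $m\le\frac1{30}\log\log T$ and the input distributions under $\Lambda$ have uniformly bounded densities, then $\mathcal R_T\to\infty$.*

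*(ii) If $m\to\infty$ and $m\le(\log T)^{1/8}$, then $\liminf\mathcal R_T\ge\operatorname{tr}\mathcal I^{-1}$.*

**Remark 1.** The matrix $\mathcal I$ is continuous in $(w_0,\Lambda)$. Theorem 2 for $\mathcal M(2B)$ and Theorem 3(ii) therefore give

$$\mathcal R_T\to\operatorname{tr}\mathcal I^{-1}\qquad\text{when }(\log\log T)^{40}\le m\le(\log T)^{1/8}.$$

Consider the model $\varepsilon_0+(1-\varepsilon_0-\varepsilon_1)\Phi(\langle w_0,x\rangle+a)$, with label-flipping rates $\varepsilon_0,\varepsilon_1$. Its derivatives in $(\varepsilon_0,\varepsilon_1,a)$ at zero rates span the coordinates of $u$. So small tasks cost exactly as much as two further unknown parameters per task.

**Remark 2.** This cost is always positive. If $w_0^\top\mathcal Iw_0=w_0^\top\mathcal I_0w_0$, then for some task and some constant $\bar\eta$, with $\eta=\langle w_0,x\rangle$,

$$E\frac{(\eta-\bar\eta)\phi}{\Phi}=E\frac{(\eta-\bar\eta)\phi}{1-\Phi}=0.$$

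This is impossible, because $\Phi/(1-\Phi)$ is strictly increasing and $\eta$ is not constant. Since $\mathcal I\preceq\mathcal I_0$, we get $\operatorname{tr}\mathcal I^{-1}>\operatorname{tr}\mathcal I_0^{-1}$. The classical variance, which is attained with large tasks [Hahn and Newey, 2004], cannot be attained locally uniformly in this range.

## 4 Proofs

### 4.1 Estimating Laplace transforms

Write $\mathcal Lf(\zeta)=\int f(t)e^{-\zeta t}dt$ and $\hat f(\xi)=\mathcal Lf(i\xi)$. Suppose that labels at points $s_i$ are independent, with means $\Phi(\eta_0+s_i+\alpha)$. Put

$$\phi_0(t)=\phi(\eta_0+t),\qquad G(\alpha)=e^{-\alpha\eta_0-\alpha^2/2}.$$

Since $\phi(\eta_0+t+\alpha)=G(\alpha)\phi_0(t)e^{-\alpha t}$,

$$E_\alpha\sum_ic_iy_i=G(\alpha)\mathcal L\mu(\alpha),\qquad \mu(t)=\phi_0(t)\sum_ic_i\mathbf 1\{t\le s_i\}. \tag{5}$$

If $\sum_ic_i=0$, then $\mu$ is supported between the extreme points $s_i$.

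Let $D_\pm=(1\pm k^{-2}\partial)^k$ and $\|f\|_{(k)}=\|D_+f\|_2$. By Plancherel's theorem, $\|f\|_{(k)}=\|D_-f\|_2\ge\|f\|_2$.

We use a standard bump function [Hörmander, 1983, Section 1.3]. Let $\beta$ be the density of a sum of $4k$ independent uniform variables on $[-\frac1{4k},\frac1{4k}]$. It is supported in $[-1,1]$. Differentiating one factor at a time gives

$$\|\beta^{(j)}\|_1\le(4k)^j,\qquad\|\beta^{(j)}\|_2\le(4k)^j\sqrt{2k}\qquad(j<4k). \tag{6}$$

In the next lemma $k$ and $q$ are free integers, and constants depend on $\ell$ and $L$.

**Lemma 1.** *Fix $\ell>0$ and $L\ge2$. Let $k$ be large and $q\ge k^{13}$. Draw $2kq$ points independently and uniformly from $[-2\ell,2\ell]$. With probability at least $1-e^{-k}$ the following holds. For every $|\eta_0|\le L$ and every real $f$ supported in $[-L,L]$ with $\|f\|_{(k)}<\infty$, there is a function $R$ of the labels such that, for all $|\alpha|\le L$,*

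$$|E_\alpha R-G(\alpha)^k\mathcal Lf(\alpha)|\le\exp(-e^k)\,\|f\|_{(k)}, \tag{7}$$

$$\|R-E_\alpha R\|_{L^4}\le k^6q^{-1/2}e^{Ck|\alpha|}\,\|f\|_{(k)}. \tag{8}$$

*Proof.* Put $\gamma=k^2$, $N=\lceil e^k\rceil$ and $\Omega=k^{3k/2}$. Arrange the points in $k$ groups of $q$ pairs $(s,s')$, with labels $(y,y')$. Let $\mu_{s,s'}$ be the function that (5) associates with $y'-y$.

*Step 1: one group.* Let $\kappa(t)=\gamma(e^{-\gamma t}-e^{-k})$ on $[0,1/k]$, and $\kappa=0$ elsewhere. Then

$$(1+\partial/\gamma)\kappa=(1-e^{-k})\delta_0-\gamma e^{-k}\mathbf 1_{[0,1/k]}. \tag{9}$$

For a sign $\sigma$, define

$$h_\sigma(s,s')=-8\ell\,\frac{\partial}{\partial s'}\frac{\kappa(\sigma(s'-s))}{\phi_0(s')}$$

when $|s|\le\ell$ and $0<\sigma(s'-s)<1/k$, and $h_\sigma=0$ otherwise. Integrating over $s'$ gives, for $|s|\le\ell$ and $t\neq s$,

$$E_{s'}[h_\sigma(s,s')\mu_{s,s'}(t)]=2\kappa(\sigma(t-s)). \tag{10}$$

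For real $\omega$ and $|\operatorname{Re}\zeta|\le L$, let $K_l(\zeta,\omega)$ be the average over group $l$ of

$$h_\sigma(s,s')\,e^{i\omega s}\,(1+\sigma\zeta/\gamma)\,\mathcal L\mu_{s,s'}(\zeta).$$

We have $|h_\sigma|\le C\gamma^2e^{-\gamma|s'-s|}$. Integration by parts bounds the product of the last two factors by $C(|s'-s|+1/\gamma)$. Each term is therefore at most $C\gamma$ in modulus. By (9) and (10), its mean is $\operatorname{sinc}(\ell(\omega+i\zeta))+O(ke^{-k})$, where $\operatorname{sinc}z=(\sin z)/z$.

By Hoeffding's inequality, a deviation of $k^{-2}/3$ has probability at most $4e^{-cq/k^8}$. The terms are Lipschitz in $(\eta_0,\zeta,\omega)$ with constant $k^C$. A union bound over a grid of $k^{Ck}$ values shows that, with probability at least $1-e^{-k}$,

$$|K_l(\zeta,\omega)-\operatorname{sinc}(\ell(\omega+i\zeta))|\le k^{-2} \tag{11}$$

for all $l$ and $\sigma$, all $|\eta_0|,|\operatorname{Re}\zeta|\le L$, and all $|\operatorname{Im}\zeta|,|\omega|\le\Omega$. Fix points with this property.

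*Step 2: products.* For continuous $g$, sum over all choices of one pair from each group to define

$$S_\sigma g=q^{-k}\sum g(s_1+\dots+s_k)\prod_{l=1}^kh_\sigma(s_l,s_l')(y_l'-y_l).$$

Let $A_\sigma g$ be the same sum with $\prod_l(y_l'-y_l)$ replaced by $\mu_{s_1,s_1'}*\dots*\mu_{s_k,s_k'}$. Then

$$E_\alpha S_\sigma g=G(\alpha)^k\mathcal L(A_\sigma g)(\alpha),\qquad \operatorname{supp}A_\sigma g\subset\operatorname{supp}g+\sigma[0,1]. \tag{12}$$

If $\hat g$ is integrable, Fourier inversion gives

$$\widehat{D_\sigma A_\sigma g}(\xi)=\frac1{2\pi}\int\hat g(\omega)\prod_lK_l(i\xi,\omega)\,d\omega. \tag{13}$$

Let $\rho$ be the density of a sum of $k$ uniform variables on $[-\ell,\ell]$. If the product in (13) is replaced by $\operatorname{sinc}^k(\ell(\omega-\xi))$, the right side becomes $\widehat{\rho g}(\xi)$. By the local central limit theorem, $\rho(0)\asymp k^{-1/2}$, and $\rho/\rho(0)\to1$ uniformly on bounded sets.

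*Step 3: an approximate inverse.* We smooth with a twicing kernel [Stuetzle and Mittal, 1979]. Let $\lambda_0$ be the triangular density on $[-\frac1{2N^2},\frac1{2N^2}]$, and let $\lambda=\delta_0-(\delta_0-\lambda_0)^{*N}$. Then $\lambda$ is supported in $[-\frac1{2N},\frac1{2N}]$, and

$$0\le\hat\lambda(\xi)\le\min(1,16N^5/\xi^2),\qquad|\mathcal L\lambda(\alpha)-1|\le e^{-2N}\quad(|\alpha|\le L).$$

In particular, for large $k$,

$$\|\hat\lambda\|_2\le C^k,\qquad(C\gamma)^k\|\hat\lambda\mathbf 1_{|\xi|>\Omega}\|_2\le k^{-k/5}. \tag{14}$$

Put $W(x)=\big(\min(1,1/|\ell x|)+2k^{-2}\big)^{k-1}$. Then

$$W\le C,\qquad\int_{|x|\le2\Omega}W\le C. \tag{15}$$

For the integral, use $W(x)\le|2/(\ell x)|^{k-1}+(4k^{-2})^{k-1}$ on $|x|\ge4/\ell$.

We claim that if $f$ is supported in $[-L-1,L+1]$ and $g=\lambda*D_\sigma f/\rho(0)$, then

$$\|\lambda*(\lambda*f-A_\sigma g)\|_{(k)}\le o(1)\|f\|_{(k)}. \tag{16}$$

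Apply $D_\sigma$ and use (13). One term is $\lambda*((\rho(0)-\rho)g)$, whose $L^2$ norm is $o(1)\|f\|_{(k)}$. The Fourier transform of the other is the image of $\widehat{D_\sigma f}/(2\pi\rho(0))$ under the integral operator with kernel

$$\hat\lambda(\xi)\hat\lambda(\omega)\Big[\operatorname{sinc}^k(\ell(\omega-\xi))-\prod_lK_l(i\xi,\omega)\Big].$$

On $[-\Omega,\Omega]^2$, (11) bounds this kernel by $k^{-1}W(\omega-\xi)$. That part has operator norm at most $C/k$, by (15) and Young's inequality. Outside the square, $|K_l|\le C\gamma$ and (14) bound the Hilbert–Schmidt norm by $C^kk^{-k/5}$. Since $\rho(0)\asymp k^{-1/2}$, (16) follows.

*Step 4: iteration.* We correct the left half of the residual with functions that spread to the right, and the right half with functions that spread to the left. This keeps the support bounded for $N$ rounds.

Let $\chi(t)=\int_t^\infty\beta$, so that $|\chi^{(j)}|\le(4k)^j$ for $j\le k$. Leibniz's rule gives

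$$\|\chi f\|_{(k)}\le\sum_j\binom kj(4k/\gamma)^j\|f\|_{(k)}\le e^4\|f\|_{(k)}.$$

Starting from $f_0=f$, define for $j<N$

$$g_{j,+}=\frac{\lambda*D_+(\chi f_j)}{\rho(0)},\qquad g_{j,-}=\frac{\lambda*D_-((1-\chi)f_j)}{\rho(0)},$$

$$f_{j+1}=\lambda*(\lambda*f_j-A_+g_{j,+}-A_-g_{j,-}).$$

Suppose $f_j$ is supported in $[-M,M]$ with $M\ge2$. Its two pieces are supported in $[-M,1]$ and $[-1,M]$. By (12), $f_{j+1}$ is supported in $[-M-1/N,M+1/N]$. Hence every $f_j$ is supported in $[-L-1,L+1]$, and (16) gives $\|f_j\|_{(k)}\le3^{-j}\|f\|_{(k)}$.

Taking Laplace transforms at $\alpha$, and using $|\mathcal Lf_j|\le C\|f_j\|_{(k)}$,

$$\mathcal L(A_+g_{j,+}+A_-g_{j,-})=\mathcal L\lambda\,\mathcal Lf_j-\frac{\mathcal Lf_{j+1}}{\mathcal L\lambda}=\mathcal Lf_j-\mathcal Lf_{j+1}+O(e^{-2N})\|f_j\|_{(k)}.$$

Set $g_\sigma=\sum_{j<N}g_{j,\sigma}$ and $R=S_+g_++S_-g_-$. The sum telescopes, so the left side of (7) is at most $e^{Ck}(3^{-N}+e^{-2N})\|f\|_{(k)}$. This proves (7).

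*Step 5: fluctuations.* We have

$$S_\sigma g_\sigma=\frac1{2\pi}\int\hat g_\sigma(\omega)\prod_lZ_l(\omega)\,d\omega,$$

where $Z_l(\omega)$ is the average of $h_\sigma e^{i\omega s}(y'-y)$ over group $l$. The $Z_l$ are independent, with

$$E_\alpha Z_l=\frac{G(\alpha)K_l(\alpha,\omega)}{1+\sigma\alpha/\gamma},\qquad\|Z_l-E_\alpha Z_l\|_{L^4}\le Ck^4q^{-1/2}\le k^{-2}.$$

Replacing one factor at a time and using (11),

$$\Big\|\prod_lZ_l-\prod_lE_\alpha Z_l\Big\|_{L^4}\le Ck^5q^{-1/2}\Big(e^{Ck|\alpha|}W(\omega)\mathbf 1_{|\omega|\le\Omega}+(C\gamma)^k\mathbf 1_{|\omega|>\Omega}\Big).$$

Also, $\hat g_\sigma$ is $\hat\lambda$ times a function of $L^2$ norm at most $C\sqrt k\|f\|_{(k)}$. The Minkowski and Cauchy–Schwarz inequalities, with (14) and (15), give (8). ∎

### 4.2 Proof of Theorem 1

We only need to exhibit a feasible $\psi$, so the construction may use $P$ and extra randomness.

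The law of $\eta_i=\langle w,x_i\rangle$ dominates a constant multiple of the uniform law on some interval $[\bar\eta-2\ell,\bar\eta+2\ell]$, where $\ell$ depends only on $B$. Generate each $\eta_i$ by first tossing a coin that decides whether it comes from this component, and put $s_i=\eta_i-\bar\eta$.

Divide the auxiliary examples into a pilot of size $q$ and three pools. Choose the constants $C_0$ and $L$ large. With probability at least $1-Ce^{-k}$, both of the following hold.

- The pools contain enough points of the uniform component, and Lemma 1 applies to them with orders $2k-1$, $k$ and $k$.
- On the main examples, $b^{-1}\sum_iu_iu_i^\top/v_i\succeq cI_3$ for all $|a|\le B$. This follows from Hoeffding's inequality on a grid.

On this event the $c_i(a)$ are bounded and Lipschitz in $a$, with constant $C$.

Let $\hat a\in[-B,B]$ minimize $|\sum_i(y_i-\Phi(\eta_i+\hat a))|$, where the sum is over the pilot. For the true offset $a$, put $\alpha=a-\hat a$. Since $\phi\ge c$ on the relevant range, Hoeffding's inequality gives

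$$\Pr(|\alpha|>z)\le2e^{-cqz^2}. \tag{17}$$

Condition on the pilot, set $\eta_0=\bar\eta+\hat a$, and treat one coordinate of $\psi$ at a time. By (3) and (5), $E\Psi_{\hat a}=G(\alpha)\mathcal L\mu(\alpha)$, where $|\mu|\le Cb$ and $\mu$ is supported in $[-L+1,L-1]$. Also by (3), $\mathcal L\mu$ has a double zero at $0$. Hence $\nu(t)=\int_{-\infty}^t\mu$ is supported in the same interval, and

$$\mathcal L\mu(\alpha)=\alpha\mathcal L\nu(\alpha),\qquad|\mathcal L\nu(\alpha)|\le Cb|\alpha|.$$

Let $R_1,R_2,R_3$ be the statistics that Lemma 1 gives on the three pools for $\beta*\beta$, $\nu*\beta$ and $\beta'$, respectively. By (6), these functions have norms at most $C\sqrt k$, $Cb\sqrt k$ and $Ck^{3/2}$. Define

$$\psi=\Psi_{\hat a}R_1-R_2R_3.$$

The four factors are conditionally independent. Up to the errors in (7), the conditional mean of $\psi$ is

$$G\,\mathcal L\mu\cdot G^{2k-1}(\mathcal L\beta)^2-G^k\mathcal L\nu\,\mathcal L\beta\cdot G^k\alpha\,\mathcal L\beta=0.$$

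Those errors total at most $e^{Ck}\exp(-e^k)=o(T^{-2})$, for every $a$ and every outcome of the pilot. So $\psi$ is feasible.

To bound the objective, put $\tau=|\alpha|+q^{-1/2}$. Conditionally on the pilot, the Lipschitz property of $c_i$ and the double zero give

$$\|\Psi_{\hat a}-\Psi_a\|_{L^4}\le C(\sqrt b\,\tau+b\tau^2),\qquad\|\Psi_a\|_{L^4}\le C\sqrt b.$$

By (7) and (8), each of $\|R_1-1\|_{L^4}$, $\|R_2\|_{L^4}/b$ and $\|R_3\|_{L^4}$ is at most $k^8\tau e^{Ck|\alpha|}$. Therefore

$$\|\psi-\Psi_a\|_{L^4}\le Ck^{16}e^{Ck|\alpha|}(\sqrt b\,\tau+b\tau^2).$$

Integrating over the pilot with (17), the unconditional norm is at most $Ck^{16}(\sqrt{b/q}+b/q)\le Ck^{18}=C\sqrt b/k$. ∎

### 4.3 Proof of Theorem 2

*Initialization.* Except with probability $Ce^{-cm}$, a task's log-likelihood is $cm$-strongly concave on the parameter set. Its maximizer therefore has mean squared error at most $C/m$. The empirical versions of $I(a,P)$ are bounded and have mean $\mathcal I+O(1/k)$. By Hoeffding's inequality over the first $\lceil\sqrt T\rceil$ tasks,

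$$\|\tilde w-w_0\|\le\tfrac12\sqrt{k/m},\qquad\|\hat{\mathcal I}-\mathcal I\|\le C/k,$$

except with probability $o(T^{-2})$. The output is bounded, so the exceptional event is negligible. Condition on an initialization outside it. Every $w\in\mathcal B$ then has $\|\Delta\|\le b^{-1/2}$, where $\Delta=w_0-w$.

*One block.* Fix $w\in\mathcal B$ and a task $(a,P)$. Let $V^4$ be the value of (4). Theorem 1 gives $EV^4\le Cb^2/k^4$.

Given the inputs, the $\chi^2$ divergence of the label law at $(w_0,a)$ from that at $(w,a)$ is at most $(1+C\|\Delta\|^2)^b-1\le Cb\|\Delta\|^2$. The Cauchy–Schwarz inequality yields

$$\|E_{w_0,a}(\psi_w-\Psi_a)\|\le T^{-2}+CV\sqrt b\,\|\Delta\|,\qquad E_{w_0,a}\|\psi_w-\Psi_a\|^2\le CV^2.$$

Writing $p_i^0$ for the true label probabilities, (3) gives

$$\Psi_a=\sum_ic_i(y_i-p_i^0)+H\Delta+O(b\|\Delta\|^2),\qquad H=\sum_iv_ic_ic_i^\top.$$

Here $\|H\|\le Cb$. Moreover $EH/b=I(a,P)+O(1/k)$, because the auxiliary fraction is $O(1/k)$, while the sampling error and $\|\Delta\|$ are $O(b^{-1/2})$.

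*One update.* Blocks are independent given their task, and $T_j\ge k^2$. Before projection, the error after update $j$ is therefore $\mathcal I^{-1}\xi_j+r_j$. Here $\xi_j$ is the block average of $b^{-1}\sum_ic_i(y_i-p_i^0)$, and, conditionally on the past,

$$E\xi_j=0,\qquad E\xi_j\xi_j^\top=\frac{\mathcal I+o(1)}{mT_j},\qquad E\|r_j\|^2\le\frac C{k^2}\Big(\|\Delta\|^2+\frac1{mT_j}\Big).$$

Projection does not increase the error. The mean squared error $e_j$ after update $j$ thus satisfies

$$e_j\le Ck^{-2}e_{j+1}+Ck^j/(mT),\qquad e_{J+1}\le k/m.$$

Since $(C/k^2)^J=T^{-3/2+o(1)}$, we obtain $e_1\le Ck/(mT)$. Hence $E\|r_0\|^2\le C/(kmT)$. As $T_0/T\to1$, the risk bound follows.

By (3), each task's average of $b^{-1}\sum_ic_i(y_i-p_i^0)$ has fourth moment at most $C/m^2$. Lyapunov's theorem therefore applies uniformly to $\xi_0$. The last projection is inactive with probability tending to one, which gives the normal limit. ∎

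### 4.4 Proof of Theorem 3

Here $m\le(\log T)^{1/8}$. Put $\eta_i=\langle w_0,x_i\rangle$ and $p(a)=(\Phi(\eta_i+a))_{i\le m}$. Identify a function $F$ on $\{0,1\}^m$ with its multilinear extension, so that its mean is $f(a)=F(p(a))$. Let $\|F\|=\max_y|F(y)|$, and let $\mathcal G$ be the set of multiples of $1/T$ in $[-1,1]$.

Call the inputs *separated* if the sums $\eta_S=\sum_{i\in S}\eta_i$ over distinct sets of equal size differ by at least $\delta=(\log T)^{-1/10}$.

**Lemma 2.** *Suppose $\|F\|=1$ and $|f|\le T^{-1/10}$ on $\mathcal G$.*

*(a) If $m\le\frac1{30}\log\log T$, the inputs are not separated.*

*(b) If $m\ge C$, then $\|\sum_iu_i\,\partial_iF(p(a))\|\le\exp(-m^{5/4})$ for all $|a|\le B$.*

*Proof.* Write $F(p)=\sum_SF_S\prod_{i\in S}p_i$. Then $1\le\sum_S|F_S|\le3^m$. The function $f$ is entire, with $|f(a)|\le e^{Cm(1+|a|^2)}$. Since $|f'|\le m$ on the real line, $|f|\le2T^{-1/10}$ on $[-1,1]$.

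Put $R=(\log T)^{1/5}$. Apply Hadamard's three-circles theorem to $f((z+z^{-1})/2)$ with radii $1$, $3R$ and $9R^2$. It gives

$$|f(a)|\le T^{-1/20}e^{CmR^4}\le T^{-1/30}\qquad(a\in\mathbb C,\ |a|\le R). \tag{18}$$

(a) Suppose the inputs are separated. For $t\in[R/2,R]$,

$$\log\Phi(\eta_i-t)=-t^2/2+\eta_it-\log R+O(1).$$

Take two nonzero terms of $f(-t)$, indexed by $S\ne S'$. The logarithm of their absolute ratio is

$$\text{const}-(|S|-|S'|)t^2/2+(\eta_S-\eta_{S'})t+O(m).$$

The polynomial part is monotone on this interval, with slope at least $\delta$ in modulus. So the two terms are within a factor $2^{m+1}$ of each other only on a set of length at most $Cm/\delta$.

Since $4^mm/\delta=o(R)$, there is a $t$ at which one term exceeds every other by that factor. At this $t$ we have $|f(-t)|\ge e^{-CmR^2}$, contradicting (18).

(b) Let $F_j$ be the homogeneous part of $F$ of degree $j$, and define

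$$Q_j(a)=e^{mB^2a+ja^2/2}F_j(p(a)).$$

Because $e^{a^2/2}\Phi(\eta_i+a)=\int_{-\infty}^{\eta_i}\phi(t)e^{-at}dt$ and $|\eta_i|\le B^2$, we have $|Q_j|\le C^m$ on $\operatorname{Re}a\le B+1$.

For $z$ in the upper half-plane, put $a=-\sqrt{2z}$ and $H_j(z)=Q_j(a)$. Then $\operatorname{Re}a<0$ and

$$e^{mB^2a}f(a)=\sum_{j=0}^me^{-jz}H_j(z). \tag{19}$$

We separate these terms by their frequencies on the imaginary axis. Let $n=m^3$, let $\upsilon$ be the uniform law on $[0,2\pi]$, and set

$$\varkappa=\sum_{l=n}^{2n-1}\binom{2n-1}{l}\upsilon^{*l}*(\delta_0-\upsilon)^{*(2n-1-l)}.$$

This measure is supported in $[0,4\pi n]$ and has total variation at most $9^n$. Its Fourier transform vanishes to order $n$ at the nonzero integers, and $1-\hat\varkappa$ vanishes to order $n$ at zero. Hence, for integers $l$ and polynomials $g$ of degree less than $n$,

$$\int e^{ilt}g(t)\,\varkappa(dt)=g(0)\mathbf 1\{l=0\}.$$

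Take $Y\in[400n,800n]$. Evaluate (19) at $z=i(Y+t)$, multiply by $e^{jz}$, and integrate against $\varkappa(dt)$. These points have $|a|\le Cm^{3/2}\le R$, so (18) applies. Replace each $H_l$ by its Taylor polynomial of degree $n-1$ at $iY$. Cauchy's estimate on the disc of radius $400n$ then gives

$$|H_j(iY)|\le9^n\big(T^{-1/30}+C^m(\pi/100)^n\big)\le C^me^{-n}.$$

Thus $|Q_j|\le C^me^{-n}$ on the segment $\Sigma=\{-(1+i)\sqrt Y:400n\le Y\le800n\}$.

Let $\omega(a)$ be the harmonic measure of $\Sigma$ in $\{\operatorname{Re}a<B+1\}\setminus\Sigma$. By comparison with the half-plane $\operatorname{Re}a<0$ and by scaling, $\omega\ge c$ on the circle $|a+\sqrt n|=\sqrt n/2$. Compare $\omega$ with a logarithm on the annulus $\sqrt n/2<|a+\sqrt n|<\sqrt n+B+1$. This gives $\omega\ge c/\sqrt n$ on $[-B,B]$.

The maximum principle for $\log|Q_j|$ gives $|Q_j|\le C^me^{-n\omega}$. Therefore

$$|F_j(p(a))|\le C^me^{-cm^{3/2}}\qquad(-B\le a\le B).$$

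The same bound follows for $\sum_ip_i\partial_iF=\sum_jjF_j$. Exchanging the two labels and negating $\eta_i$ and $a$ gives it for $\sum_i(1-p_i)\partial_iF$. Finally, $\sum_i\phi_i\partial_iF=f'(a)$ is at most $T^{-1/30}$ in modulus, by (18) and Cauchy's estimate. This proves (b). ∎

The next lemma shows that a change of environment can hide any part of the score that is a signed mixture over offsets. Write $\mathbb P_{w,a}(y\mid x)$ for the law of a task's labels given its inputs.

**Lemma 3.** *For each task $(a,P)$ and inputs $x=(x_1,\dots,x_m)$, let $\nu$ be an $\mathbb R^d$-valued measure on $\mathcal G$, chosen measurably, with total mass zero and total variation at most $T^{1/8}$. Put*

$$\mathsf S=\frac{\nabla_w\mathbb P_{w_0,a}(y\mid x)-\int\mathbb P_{w_0,a'}(y\mid x)\,\nu(da')}{\mathbb P_{w_0,a}(y\mid x)}.$$

*If $m^{-1}E\,\mathsf S\mathsf S^\top\to\mathcal J$, then $\liminf\mathcal R_T\ge\operatorname{tr}\mathcal J^{-1}$, which is read as $\infty$ for singular $\mathcal J$.*

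*Proof.* By sufficiency, regard each task's sample as unordered. For $S\subset\{1,\dots,m\}$, let

$$P_S=\frac{mP+\sum_{i\in S}\delta_{x_i}}{m+|S|},\qquad\gamma_S=(-1)^{m-|S|}\frac{(m+|S|)^m}{m!}.$$

Since $P_S\ge P/2$, these distributions are allowed in $\mathcal M(2B)$. By inclusion–exclusion, $\sum_S\gamma_SP_S^{\otimes m}$ is the point mass at the unordered sample $x$. Also $\sum_S|\gamma_S|\le(4e)^m$.

Define a vector measure on tasks by

$$\bar\nu=\int\Lambda(d(a,P))\int P^{\otimes m}(dx)\int\nu(da')\sum_S\gamma_S\,\delta_{(a',P_S)}.$$

It has total mass zero and total variation at most $T^{1/5}$. For every $w$, the signed law of the data that it generates is

$$\int\Lambda(d(a,P))\,P^{\otimes m}(dx)\int\mathbb P_{w,a'}(y\mid x)\,\nu(da'). \tag{20}$$

Put $\varepsilon=T^{-3/10}\|\bar\nu\|_{TV}\le T^{-1/10}$. For $\|h\|\le T^{-2/5}$, consider the hyperplane $w_0+h$ and the environment

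$$\Lambda_h=(1-\varepsilon)\Lambda+\big(T^{-3/10}|\bar\nu|-\langle h,\bar\nu\rangle\big).$$

The bracket is a positive measure of mass $\varepsilon$. These pairs lie in the neighborhood of Definition 2.

Differentiate the law of one task's data in $h$, using (20) for the derivative of $\Lambda_h$. Its score is the conditional expectation, given the data, of the following random vector. On the component of mass $\varepsilon$, it is the ordinary score, which is $O(m)$. On the main component, it is

$$\frac{\nabla_w\mathbb P_{w_0+h,a}-(1-\varepsilon)^{-1}\int\mathbb P_{w_0+h,a'}\,\nu(da')}{\mathbb P_{w_0+h,a}}=\frac{\mathsf S}{1-\varepsilon}+O\big(\varepsilon m+\|h\|C^mT^{1/8}\big).$$

The last error is $o(1)$, and $\mathbb P_{w_0+h,a}/\mathbb P_{w_0,a}\to1$ uniformly. By Jensen's inequality, the Fisher information of one task is at most $m(\mathcal J+o(1)I_d)$.

The van Trees inequality [Gill and Levit, 1995] states the following. Suppose a smooth model has information at most $M$, and a smooth compactly supported prior has information $M_0$. Then every estimator has Bayes mean squared error at least $\operatorname{tr}(M+M_0)^{-1}$. Here $M=mT(\mathcal J+o(1)I_d)$, and a prior on $\|h\|\le T^{-2/5}$ can be chosen with $M_0=O(T^{4/5})$. The lemma follows. ∎

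We now choose $\nu$, one coordinate at a time. Among the measures meeting the requirements below we take the one of least Euclidean norm, which is a measurable choice.

*Proof of Theorem 3(i).* For separated inputs, Lemma 2(a) gives $\|F\|\le T^{1/10}\max_{\mathcal G}|f|$ for every $F$. The functional $F\mapsto\sum_yF(y)\nabla_w\mathbb P_{w_0,a}(y\mid x)$ is therefore bounded by $CmT^{1/10}\max_{\mathcal G}|f|$. By the Hahn–Banach theorem it equals $\int f\,d\nu$ for some $\nu$ of total variation at most $T^{1/8}$. Taking $F=1$ shows that $\nu$ has total mass zero. With this choice $\mathsf S=0$.

For other inputs take $\nu=0$. The $\eta_i$ have bounded densities, so these inputs have probability at most $C4^m\delta=o(1)$. Thus $E\|\mathsf S\|^2=o(m)$, and Lemma 3 applies with $\mathcal J=0$. ∎

*Proof of Theorem 3(ii).* Let $\Gamma=E_P[\phi xu^\top/v]\,(E_P[uu^\top/v])^{-1}$, which is bounded, and put

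$$\mathsf N=\sum_i\Gamma u_i(y_i-p_i)/v_i.$$

Then $E_{w_0,a}[F\mathsf N]=\Gamma\sum_iu_i\partial_iF(p(a))$. This is always at most $Cm\|F\|$ in norm. Combining that bound with Lemma 2(b),

$$\|E_{w_0,a}[F\mathsf N]\|\le CmT^{1/10}\max_{\mathcal G}|f|+Ce^{-m^{5/4}}\|F\|.$$

By the Hahn–Banach theorem, this functional is the sum of $\int f\,d\nu$, with $\|\nu\|_{TV}\le CmT^{1/10}$, and a functional of norm at most $Ce^{-m^{5/4}}$. Taking $F=1$ shows that $\nu$ has total mass $O(e^{-m^{5/4}})$. Subtract that mass at $a'=0$.

Every label vector has probability at least $C^{-m}$. Hence, uniformly,

$$\mathsf S=\sum_i\frac{\phi_ix_i-\Gamma u_i}{v_i}(y_i-p_i)+o(1).$$

By (2), $m^{-1}E\,\mathsf S\mathsf S^\top\to\mathcal I$. Lemma 3 completes the proof. ∎

## 5 Conclusion

For probit tasks satisfying Definition 1, the shared hyperplane can be learned at the rate $1/\sqrt{mT}$ from a number of examples per task that is polynomial in $\log\log T$. Order $\log\log T$ examples are necessary. Between $(\log\log T)^{40}$ and $(\log T)^{1/8}$ examples, the optimal constant is $\operatorname{tr}\mathcal I^{-1}$, which exceeds the classical one.

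The results are asymptotic. The exponent 40 has not been optimized, and Algorithm 1 is not practical as stated. We do not know whether $C\log\log T$ examples suffice, or whether the results extend to offsets along continuous features that must themselves be learned.
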